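# Greedy Constraint Removal in Scenario Optimization: Worst-Case Risk and Sharpness of the Discarding Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sampling-and-discarding, a decision in $\mathbb R^d$ is learned by solving a convex program with $n$ sampled constraints, $k$ of which are discarded. The standard guarantee for this method contains the factor $\binom{k+d-1}{k}$. Certain structured removal schemes do not need this factor. It has remained unknown whether it is needed for greedy removal, the usual choice in practice.

We show that it is. For every $d\ge3$ we construct convex programs on which greedy removal, with reinstatement of satisfied constraints, has risk at least
$$\alpha+(1-o(1))\sqrt{2(d-2)\,\alpha(1-\alpha)\log(k/d)/n},\qquad \alpha=k/n,$$
with probability tending to one. The standard guarantee gives the same expression with $d-1$ in place of $d-2$. This determines the worst-case rate for every $d\ge3$, and the leading constant as $d$ grows. We also show that greedy removal attains the full combinatorial factor in the far tail.

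## 1. Introduction

Many learning procedures choose the cheapest decision that is consistent with most of the data. Examples include fitting an interval predictor, enclosing observations in a small region, and calibrating several thresholds at once. The scenario approach gives distribution-free guarantees for such procedures when the constraints are convex.

Let $Z_1,\dots,Z_n$ be i.i.d. *scenarios* with law $P$. Each scenario $z$ determines a closed convex set $\mathcal X_z\subseteq\mathbb R^d$. Given a compact convex set $\mathcal X$, a cost vector $v$ and a set $D$ of discarded indices, let $x(D)$ solve
$$\min_{x\in\mathcal X}\ \langle v,x\rangle\quad\text{subject to}\quad x\in\mathcal X_{Z_i}\ \text{ for all } i\notin D .$$
The *risk* of a decision is $V(x)=P\{z:x\notin\mathcal X_z\}$.

Suppose that every finite collection of constraints has a feasible set with nonempty interior and a unique optimum. Campi and Garatti (2011, Theorem 2.1) proved the following; see also Calafiore (2010). If a rule discards $k$ constraints and its solution $\hat x$ almost surely violates all of them, then
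$$\mathbb P\{V(\hat x)>\varepsilon\}\le\binom{k+d-1}{k}\Psi(\varepsilon),\qquad \Psi(\varepsilon)=\sum_{i=0}^{k+d-1}\binom ni\varepsilon^i(1-\varepsilon)^{n-i}.\tag{1.1}$$

Finding the best $k$ constraints to discard is a combinatorial problem, so they are commonly chosen greedily. We study the form of greedy removal that enforces the hypothesis of (1.1).

**Greedy removal.** Start from $D=\varnothing$ and repeat until $|D|=k$:

1. Choose $i\notin D$ for which $x(D\cup\{i\})$ has the least cost.
2. Replace $D$ by the set of constraints that $x(D\cup\{i\})$ violates.

The output is $\hat x=x(D)$. The second step reinstates any discarded constraint that has become satisfied. We call a program *regular* if it meets the assumptions above and greedy removal terminates almost surely.

At fixed confidence, the binomial coefficient in (1.1) makes the certified excess risk of order $\sqrt{d\log(k/d)/n}$. The coefficient arises from a union bound that covers all removal rules, including rules that search exhaustively for a decision that overfits. Greedy removal only compares costs one step ahead, and its state is determined by $d$ scenarios. One might therefore expect a better guarantee for it. We show that essentially none exists.

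**Contributions.**

1. For every $d\ge3$, we determine the order of the worst-case excess risk of greedy removal. The logarithmic factor is necessary.
2. Our lower bound matches (1.1) within a factor $\sqrt{(d-1)/(d-2)}+o(1)$, so the leading constant is exact as $d\to\infty$.
3. We give a linear program on which, for fixed $d$, $k$ and $\varepsilon$, the ratio of the two sides of (1.1) tends to one.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 states the results. Section 4 compares them with other guarantees, and Section 5 lists the cases that remain open. The supplementary material after the references contains all proofs.

## 2. Related Work

Without discarding, (1.1) holds with equality for fully supported programs (Campi and Garatti, 2008). Greedy discarding is described by Calafiore (2010) and Campi and Garatti (2011). For its use in design, see Campi, Garatti and Prandini (2009) and Garatti and Campi (2013).

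Later work has improved (1.1) by changing the removal rule. Cannon (2017) obtains tighter bounds through randomized selection. Romao, Papachristodoulou and Margellos (2023), motivated by the looseness of (1.1), remove constraints in a cascade and prove the tight bound $\Psi(\varepsilon)$ for that scheme. Calafiore (2026) derives exact risk laws for structured rules of this kind and attributes the combinatorial factor to the wider class of rules that (1.1) admits. These results do not cover greedy removal. To our knowledge, no lower bound with the logarithmic factor was known for it.

Logarithmic lower bounds are known in more permissive models. Hanneke and Kontorovich (2019) prove one for agnostic sample compression, where the compression scheme is chosen adversarially. Gärtner, Lengler and Szedlák (2015) prove one for sampling with removal in consistent spaces, which lack the locality of convex programs. In our setting both convexity and the algorithm are prescribed.

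Our proof uses several existing ideas. Taking the first empirically acceptable member of a list of independent candidates is the counterexample of Angelopoulos et al. (2024) to conformal risk control with non-monotone losses. Aldirawi, Li and Guo (2026) show by a change of measure that, with $M$ candidates, this costs order $\sqrt{\log M/n}$. Our last step is that calculation with the sharp constant. Our interpolation lemma combines the construction of Afriat (1967) with a stretched grid (Bukh, Matoušek and Nivasch, 2011). Making a pivoting algorithm carry out a computation is familiar from the simplex method (Disser and Skutella, 2015), although there the constraints are not random. Our counter follows the cumulative sum recursion of Page (1954).

## 3. Main Results

Throughout, $\hat x$ is the output of greedy removal and logarithms are natural. We write
$$\alpha=\frac kn,\qquad \Gamma_a=\sqrt{\frac{2a\,\alpha(1-\alpha)\log(k/d)}{n}}.$$

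### 3.1 A Linear Example

Maximize $x_1+\dots+x_d$ over $[0,1]^d$. A scenario is a pair $(I,U)$, uniform on $\{1,\dots,d\}\times(0,1)$, and imposes $x_I\le U$. This program is regular, and no constraint is ever reinstated.

**Proposition 1 (Exactness in the far tail).** *Fix $d\ge2$, $k\ge1$ and $0<\varepsilon<1/d$. For this program,*
$$\lim_{n\to\infty}\frac{\mathbb P\{V(\hat x)>\varepsilon\}}{\Psi(\varepsilon)}=\binom{k+d-1}{k}.$$

Thus no smaller coefficient is valid in (1.1). However, the probabilities involved are exponentially small in $n$. At fixed confidence this example has no logarithmic excess risk, because its empirical risks converge uniformly. That regime needs a different construction.

### 3.2 Main Result for Greedy Removal

**Theorem 1 (Excess risk of greedy removal).** *Fix $\delta,\kappa\in(0,1)$. There is $k_0=k_0(\delta,\kappa)$ such that, whenever*
$$k\ge k_0,\qquad 3\le d\le k^{1-\delta},\qquad k\le(1-\delta)n,\tag{3.1}$$
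*there is a regular program in $\mathbb R^d$, with polyhedral constraints, for which*
$$\mathbb P\{V(\hat x)>\alpha+(1-\kappa)\Gamma_{d-2}\}\ge1-\kappa .$$

The proof is in Section B.2.

**Remark 1.** As usual for worst-case lower bounds, the program depends on $n$, $k$ and $d$. The conclusion holds for every way of breaking ties in the greedy step.

**Implications and interpretation.** The proof shows that cost comparisons alone can make greedy removal carry out a multiple testing procedure. Each of $d-2$ coordinates moves through a list of about $k/d$ candidate violation sets, all of the same probability. The other two coordinates count, approximately, how many sampled constraints lie in the current candidate. The search stops at the first candidate whose count is unusually small, and the final decision violates all the selected sets.

The constraints removed during a count are reinstated afterwards. The search therefore uses almost none of the discarding budget.

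### 3.3 Sharpness of the Discarding Bound

The next statement restates (1.1) on the scale of Theorem 1.

**Proposition 2 (Upper bound).** *Under (3.1), with $k_0(\delta,\kappa)$ large enough, every regular program satisfies*
$$\mathbb P\{V(\hat x)\le\alpha+(1+\kappa)\Gamma_{d-1}\}\ge1-\kappa .$$

Let $\mathcal E_\beta(n,k,d)$ be the supremum, over regular programs, of the $(1-\beta)$-quantile of $V(\hat x)-\alpha$. Taking $\kappa<\min\{\beta,1-\beta\}$ arbitrarily small in the two results gives the following.

**Corollary 1 (Worst-case excess risk).** *Fix $\beta,\delta\in(0,1)$. As $k\to\infty$, uniformly under (3.1),*
$$(1-o(1))\,\Gamma_{d-2}\le\mathcal E_\beta(n,k,d)\le(1+o(1))\,\Gamma_{d-1}.$$
*If also $d\to\infty$, then $\mathcal E_\beta(n,k,d)\sim\sqrt{2d\,\alpha(1-\alpha)\log(k/d)/n}$.*

## 4. Comparison with Existing Guarantees

### 4.1 Structured Removal

The cascade of Romao, Papachristodoulou and Margellos (2023) has failure probability at most $\Psi(\varepsilon)$. At $\varepsilon=\alpha+(1-\kappa)\Gamma_{d-2}$, estimate (B.5) below gives
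$$\Psi(\varepsilon)\le(k/d)^{-((1-\kappa)^2-o(1))(d-2)}\longrightarrow0 .$$
Greedy removal can exceed this same $\varepsilon$ with probability close to one. The cascade certificate therefore cannot be used for greedy removal, even as an approximation.

### 4.2 Uniform Convergence

If each scenario imposes a single linear inequality, the violation sets have VC dimension at most $d+1$. Every removal rule then has excess risk $O(\sqrt{d/n})$ at fixed confidence. For fixed $\alpha$, Theorem 1 thus separates general convex constraints from single linear constraints. The polyhedra in our construction have many facets.

## 5. Conclusion

In every dimension $d\ge3$, the worst-case excess risk of greedy removal has the order given by the general discarding bound. In high dimension it also has the same leading constant. A substantially better certificate must restrict the constraints or change the algorithm.

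Three questions remain. Theorem 1 does not cover $d=2$. For fixed $d$, it leaves the constant between those given by $d-2$ and $d-1$. Finally, its proof uses reinstatement. The variant that stops after $k$ removals without reinstating need not meet the hypothesis of (1.1), and among our lower bounds only Proposition 1 applies to it.

---

# Supplementary Material

Section A proves two auxiliary lemmas. Section B proves the results of Section 3. We write $[m]=\{1,\dots,m\}$.

## A. Lemmas

A map $F$ on a product of totally ordered sets is *strictly increasing* if $u\le u'$ coordinatewise and $u\ne u'$ imply $F(u)<F(u')$.

**Lemma 1 (Concave interpolation).** *Let $G_1,\dots,G_r$ be finite totally ordered sets, and let $F:\prod_iG_i\to\mathbb R$ be strictly increasing. There is an integer $K\ge2$ with the following property. Suppose that the maps $e_i:G_i\to(0,\infty)$ satisfy $e_i(g')\ge Ke_i(g)$ whenever $g'>g$. Then some function $f:\mathbb R^r\to\mathbb R$, a minimum of finitely many affine functions with positive slopes, satisfies $f(e(u))=F(u)$ for all $u$.*

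*Proof.* Choose $\gamma>0$ such that $F(u)-F(u')\ge r\gamma$ whenever $u'\le u$ and $u'\ne u$. Take $K\ge r+1+(\max F-\min F)/\gamma$, and put
$$A_u(x)=F(u)+\gamma\sum_{i=1}^r\Big(\frac{x_i}{e_i(u_i)}-1\Big),\qquad f=\min_uA_u .$$
Clearly $A_u(e(u))=F(u)$. Let $u'\neq u$. If $u'_i>u_i$ for some $i$, then $A_u(e(u'))\ge F(u)+\gamma(K-r)\ge F(u')$. Otherwise $u'\le u$, and $A_u(e(u'))\ge F(u)-r\gamma\ge F(u')$. ∎

**Lemma 2 (Binomial lower tail).** *Let $N\sim\mathrm{Bin}(m,\rho)$ and $\nu=m\rho(1-\rho)$. If $y\to\infty$ and $y/\sqrt\nu\to0$, then*
$$\mathbb P\{N\le m\rho-y\sqrt\nu\}\ge\exp\{-(1+o(1))y^2/2\}.$$

*Proof.* Let $\rho'=\rho-(y+2)\sqrt\nu/m$, so that $\rho-\rho'=o(\rho(1-\rho))$. The law $\mathrm{Bin}(m,\rho')$ has variance $(1+o(1))\nu$. By Chebyshev's inequality, it eventually gives mass at least $1/2$ to the integers $j$ with $|j-m\rho'|\le2\sqrt\nu$. All these integers are at most $m\rho-y\sqrt\nu$. At each of them, its log-likelihood ratio against $\mathrm{Bin}(m,\rho)$ is
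$$m\,\mathrm{KL}(\rho'\|\rho)+(m\rho'-j)\log\frac{\rho(1-\rho')}{\rho'(1-\rho)}=(1+o(1))\frac{(y+2)^2}{2}+O(y).$$
Changing measure on these integers proves the claim. ∎

## B. Proofs

### B.1 Proof of Proposition 1

Rescale $U$ by $1/d$. The scenarios are then uniform on $d$ segments of length $1/d$.

Fix nonnegative integers $k_1,\dots,k_d$ with sum $k$, and put $s=k+d$. Take the first $k_j+1$ spacings in segment $j$, for every $j$, and let $t$ be the sum of these $s$ spacings. Then $t$ is the risk of the decision that discards the first $k_j$ points of each segment $j$.

On $\{t<1/d\}$ the spacings have joint density $\frac{n!}{(n-s)!}(1-t)^{n-s}$. On this range, $t$ therefore has the $\mathrm{Beta}(s,n-s+1)$ density, whose upper tail is $\Psi$. Given $t$, the spacings are uniform on a simplex. For fixed $\varepsilon'\in(\varepsilon,1/d)$,
$$\mathbb P\{\varepsilon<t<\varepsilon'\}=\Psi(\varepsilon)-\Psi(\varepsilon')=(1-o(1))\Psi(\varepsilon).$$

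Condition on this event. With probability $1-o(1)$, all $s$ spacings exceed $n^{-1/2}$. The other $n-s$ points are uniform on the remaining parts of the segments. So the next spacing in every segment is below $n^{-1/2}$, except with probability at most $d(1-n^{-1/2})^{n-s}=o(1)$.

Greedy removal always advances in the segment with the largest next spacing. When both properties hold, it therefore discards exactly $k_j$ points from segment $j$. These outcomes are disjoint for the $\binom{k+d-1}{k}$ choices of $(k_1,\dots,k_d)$. Summing gives the lower bound, and (1.1) gives the upper bound. ∎

### B.2 Proof of Theorem 1

We assume that $k$ is large. Asymptotic notation is uniform under (3.1), with constants depending only on $\delta$ and $\kappa$.

**Step 1: The distribution of scenarios.** Put $L=\log k$, $p=d-2$, and
$$W=\Big\lfloor\frac{k-k/L}{p}\Big\rfloor,\qquad B=\Big\lfloor\frac W{L^5}\Big\rfloor,\qquad R=\lceil L^{11}\rceil,$$
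$$Q=\Big\lfloor\frac k{L^4}\Big\rfloor,\qquad M=\Big\lfloor\frac Q{pR}\Big\rfloor,\qquad J=\Big\lceil\frac{4k}{L^3}\Big\rceil .$$
By (3.1), $W\ge k^\delta/2$, and $\log M=(1+o(1))\log(k/d)$ is of order $L$.

Each scenario will bound one coordinate from above. The scenarios that bound $x_j$ form *lane* $j$. A *pool* is a set of scenarios of probability $L^2/n$. We create the following disjoint pools.

- The *index lanes* are $1,\dots,p$. Lane 1 has pools numbered $1,\dots,MR$. Each other index lane has pools numbered $0,\dots,MR$.
- The *counter lane* $d-1$ has one pool for each residue modulo $Q$.
- The *scan lane* $d$ has two *gates*, numbered 0 and 1, together with $B$ *separators* and $J$ *fillers*.

Apart from the fillers there are at most $4Q$ pools. All pools together have probability $\theta\le5k/(nL)$.

The remaining scenarios are *ordinary* and belong to the scan lane. An ordinary scenario has the following independent attributes:

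- a *stage*, uniform on $[p]$;
- bits $b_1,\dots,b_M$, each Bernoulli with mean $\rho=pW/(n(1-\theta))$;
- hash values $g_1,\dots,g_R$, each uniform on $[W]$.

Here $\rho=(1+o(1))\alpha$ and $1-\rho=(1+o(1))(1-\alpha)$. *Candidate* $(\ell,m)$ is the set of ordinary scenarios with stage $\ell$ and $b_m=1$. It has probability $W/n$. Let $N_{\ell m}$ be the number of sampled scenarios in it.

Every scenario also has an independent *label*, uniform on $[n^3]$. The data described so far form the *type* of a scenario, and there are finitely many types. Finally, every scenario carries an independent variable $\xi$, uniform on $[0,1]$.

Define
$$\mu(N)=B\,\mathbb P\{\mathrm{Bin}(N,1/W)\ge2\},\qquad \Delta=(1-\kappa/2)\sqrt{2W(1-\rho)\log M},$$
$$N_*=\lfloor W-\Delta\rfloor,\qquad h=\lceil\mu(N_*)\rceil,\qquad w=\sqrt{2RWL}.$$

**Step 2: Cells and instructions.** Let $a=(a_1,\dots,a_p)$ list one pool number for each index lane, and put $|a|=\sum_ja_j$. The *current test* of $a$ is the triple $(\ell,m,r)$, where $\ell$ is the largest index with $a_\ell\ge1$, and $a_\ell=(m-1)R+r$ with $r\in[R]$.

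Put $\lambda_i=Q-1$ if $R$ divides $i$, and $\lambda_i=2h$ otherwise. Since $h\le B$, we have $0\le\lambda_i\le Q-1$. Let
$$\omega(a)=\sum_{j=1}^p\sum_{i=0}^{a_j-1}\lambda_i .$$
For a residue $q$, let $C_a(q)$ be the least integer that is at least $\omega(a)$ and congruent to $q$ modulo $Q$. It is nondecreasing in $a$. The *value* of counter pool $q$ is $C_a(q)-\omega(a)\in\{0,\dots,Q-1\}$.

Each scan type $z$ receives a *slot* $\sigma_a(z)$ according to the following table, where $(\ell,m,r)$ is the current test.

| Slot | Contents |
|---|---|
| $0$ | the gate whose number has the parity of $\lvert a\rvert$ |
| $2i-1$, for $i\in[B]$ | *bin* $i$: the members of candidate $(\ell,m)$ with $g_r=i$ |
| $2i$, for $i\in[B]$ | separator $i$ |
| $2B+1$ | the other gate |
| $2B+2$ | all remaining members of the candidates $(j,\lceil a_j/R\rceil)$ with $a_j\ge1$ |
| $2B+2+i$, for $i\in[J]$ | filler $i$ |
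| $2B+J+3$ | all other scan types |

The *cells* of a lane are its pools, ordered by number or value, or its slots in the case of the scan lane.

For an integer $c$ and a slot $\sigma$, the *instruction* $\pi(a,c,\sigma)\in[d]$ names the lane that we want to advance.

- If $\sigma\le2B$, then $\pi=d-1$ when $c+\sigma$ is odd, and $\pi=d$ when it is even.
- If $\sigma=2B+1$, call the current candidate *accepted* when $r=R$ and either $c\le2(h+w)$ or $m=M$. If it is not accepted, $\pi=\ell$. If it is accepted, $\pi=\ell+1$ when $\ell<p$, and $\pi=d$ when $\ell=p$.
- If $\sigma>2B+1$, then $\pi=d$.

**Step 3: The convex program.** We first give each type $z$ in lane $j$ a limit $F_z(u_1,\dots,u_{j-1})$, where $u_i\in G_i$. Here $G_j$ denotes the finite set of all values taken by the limits in lane $j$, ordered lexicographically. Below, $s$ is the label of $z$, the vector $a$ consists of the first components of $u_1,\dots,u_p$, and $\tau$ is the sum of the ranks of the arguments in their ordered sets.

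For a type in pool $i$ of an index lane, $F_z$ is the constant $(i,s)$. For a type in counter pool $q$, put
$$F_z(u_1,\dots,u_p)=(C_a(q),\,s,\,\tau).$$
For a scan type, let $C$ be the first component of $u_{d-1}$. Let $s_j$ be the second component of $u_j$ for $j<d$, and let $s_d=s$. With $\sigma=\sigma_a(z)$ and $\pi=\pi(a,C-\omega(a),\sigma)$, put
$$F_z(u_1,\dots,u_{d-1})=\big(|a|,\ C+\sigma,\ s_\pi,\ s,\ \tau\big).\tag{B.1}$$

The counter limits are strictly increasing, because $C_a(q)$ is nondecreasing and $\tau$ is strictly increasing. The scan limits are also strictly increasing. If an increase of the arguments changes $a$, the first entry of (B.1) rises. If it changes $C$ but not $a$, the second entry rises. If it changes neither, then $\pi$ is unchanged, $s_\pi$ does not fall, and $\tau$ rises.

We now embed the sets $G_j$ in the positive integers, working backwards. Let $e_d$ be the rank. Choose $K_1$ by Lemma 1 for all the maps $e_d\circ F_z$ of scan types, and put $e_{d-1}=K_1^{\mathrm{rank}}$. Choose $K_2\ge K_1$ by Lemma 1 for all the maps $e_{d-1}\circ F_z$ of counter types, and put $e_j=K_2^{\mathrm{rank}}$ for $j\le p$.

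This gives concave piecewise affine functions $f_z$ with $f_z(e(u))=e_j(F_z(u))$. They are constant in the index lanes and strictly increasing in the other two lanes. A scenario $(z,\xi)$ in lane $j$ imposes the polyhedral constraint
$$x_j\le f_z(x_1,\dots,x_{j-1})+\eta\xi,$$
where $\eta\in(0,1)$ is fixed below. We maximize $x_d$ over
$$\mathcal X=\{x\ge0:\ x_j\le T_j\text{ for }j<d,\quad x_d\le T_d+x_1+\dots+x_{d-1}\}.$$
The numbers $T_j$ are chosen in turn so that $T_j>f_z+1$ on $\prod_{i<j}[0,T_i]$ for every type in lane $j$.

*Regularity.* Given finitely many constraints, set each coordinate in turn equal to its smallest upper bound. The resulting point has $x_j\ge\min e_j>0$, is feasible, and dominates every feasible point. Every upper bound on $x_d$ is strictly increasing in all the other coordinates, so this point is the unique optimum. Lowering its coordinates slightly, one after another, gives an interior point.

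Because $\xi$ is continuous, almost surely every subproblem has exactly one tight scenario in each lane that retains a scenario. Removing a tight scenario strictly increases $x_d$. Hence every greedy step strictly improves the objective, and no set $D$ recurs. Since $|D|$ grows by at most one in each step and $k<n$, the algorithm terminates with $|D|=k$.

*Reduction to the finite sets $G_j$.* Suppose that the sampled labels are distinct and every lane retains a scenario. Define $u_j$ recursively as the least limit of a retained scenario in lane $j$. Call the scenario that attains it the *front* of the lane.

As $\eta\to0$, the optimum tends to $e(u)$, and the right side of each constraint at the optimum tends to $e_j(F_z(u))$. The convergence is uniform, since there are finitely many types and each $f_z$ is Lipschitz. Fix $\eta$ so that all these errors are below $1/3$. The $e_j$ are integer valued, which has three consequences:

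- every scenario with $F_z(u)<u_j$ is violated;
- every scenario with $F_z(u)>u_j$ is satisfied;
- of two such subproblems, the one with strictly larger $u_d$ has the better objective.

For given $a$, the limits order each lane by cell and then by label. After each greedy step, $D$ therefore consists exactly of the sampled scenarios that precede their fronts.

**Step 4: A good event.** Let $H_{\ell mr}$ be the number of bins of test $(\ell,m,r)$ that contain at least two sampled scenarios. For a configuration $(a,c,\sigma)$ with $0\le c<Q$, let $\mathcal A(a,c,\sigma)$ be the union of all pools that precede the corresponding cell in their lane. Write $\#$ for the number of sampled scenarios in a set.

With probability $1-o(1)$, all of the following hold.

- **(E1)** The labels are distinct, and every pool contains between $L^2/2$ and $2L^2$ sampled scenarios.
- **(E2)** $|N_{\ell m}-W|\le3\sqrt{WL}$ for all $\ell,m$.
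- **(E3)** $\big|\sum_{i=t+1}^r(H_{\ell mi}-\mu(N_{\ell m}))\big|\le w$ for all $\ell,m$ and $0\le t<r\le R$.
- **(E4)** $\#\mathcal A\le nP(\mathcal A)+5\sqrt{dk}$ for all $\mathcal A=\mathcal A(a,c,\sigma)$.

Two labels coincide with probability at most $1/n$. By Chernoff's inequality, a given pool fails (E1) with probability at most $2e^{-L^2/8}$, and a given candidate fails (E2) with probability at most $2k^{-3}$. There are at most $k$ pools and at most $k$ candidates.

For (E3), condition on everything except the hash values, and assume (E2). Each sum has mean zero and depends on at most $2RW$ independent hash values. Changing one value changes the sum by at most one. McDiarmid's inequality bounds the failure probability by $2e^{-w^2/(RW)}=2k^{-2}$. There are at most $pMR^2\le kR$ sums.

For (E4), there are at most $k^d$ sets, each with $nP(\mathcal A)\le5k/L$. By Bernstein's inequality, each count exceeds its mean by more than $\sqrt{10(d+1)k}+(d+1)L$ with probability at most $k^{-d-1}$. This deviation is at most $5\sqrt{dk}$.

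Steps 5 and 6 assume (E1)–(E4).

**Step 5: Greedy removal follows the instructions.** Say that the algorithm *rests* at $(a,c,\sigma)$ if the fronts lie in these cells, each front is the first sampled scenario of its cell, and each of these cells contains at least two sampled scenarios. Initially it rests at $((1,0,\dots,0),0,0)$.

*Claim.* Suppose that the algorithm rests at $(a,c,\sigma)$, and let $\pi=\pi(a,c,\sigma)$. Suppose also that lane $\pi$ has a later cell with at least two sampled scenarios. Unless it first reaches $|D|=k$, the algorithm next rests at

1. $(a,c,\sigma')$ if $\pi=d$, where $\sigma'$ is the next slot with at least two sampled scenarios;
2. $(a,c+1,\sigma)$ if $\pi=d-1$;
3. $(a',(c-\lambda_{a_\pi})_+,0)$ if $\pi\le p$, where $a'$ is $a$ with $a_\pi$ increased by one.

*Proof of the claim.* Only the removal of a front changes $u$. A removal that leaves $a$ unchanged preserves the order in every lane, and hence preserves the other fronts.

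Suppose that no front is last in its cell. Then every removal preserves the first two entries of (B.1). The third entry rises if the front of lane $\pi$ is removed and is unchanged otherwise. So the algorithm advances lane $\pi$ until its front is last in its cell.

At that point, removing this front raises the pair $(|a|,C+\sigma)$ lexicographically. Removing any other front does not. So lane $\pi$ advances again and enters its next nonempty cell. If this cell is a slot with a single scenario, the same comparison advances it once more. This proves cases 1 and 2.

In case 3 we have $\sigma=2B+1$, and no scenario of the gate in that slot has been discarded. The parity of $|a|$ changes, so this gate moves to slot 0. Its first scenario remains the scan front, and all discarded scan scenarios are reinstated.

Meanwhile $\omega(a)$ increases by $\lambda=\lambda_{a_\pi}\le Q-1$. In terms of their old values, the counter pools are now ordered as
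$$\lambda,\ \lambda+1,\ \dots,\ Q-1,\ 0,\ \dots,\ \lambda-1 .$$
Exactly the pools with old value below $c$ were discarded. The first retained pool thus has old value $\max\{c,\lambda\}$ and new value $(c-\lambda)_+$. None of its scenarios was discarded. This proves the claim.

**Step 6: The run of the algorithm.** Suppose that a test starts in slot 0 with an even counter value. A bin with fewer than two sampled scenarios is passed without affecting the counter. At any other bin the counter advances once, and it advances again at the next separator. Test $(\ell,m,r)$ therefore adds $2H_{\ell mr}$ to the counter before slot $2B+1$ is reached.

Moving to the next test of the same candidate subtracts $2h$, truncated at zero. Moving to a new candidate or a new stage resets the counter to zero. In particular, every test does start with an even value.

Fix a candidate and drop the indices $\ell,m$. Put $Y_0=0$ and
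$$Y_r=(Y_{r-1}+H_r-h)_+=\max_{0\le t\le r}\sum_{i=t+1}^r(H_i-h).$$
The counter value at the end of test $r$ is $2(Y_{r-1}+H_r)$. So the candidate is accepted exactly when $Y_R\le w$ or $m=M$. By (E3),
$$Y_R\ge R(\mu(N)-h)-w,\qquad Y_r\le R(\mu(N)-h)_++w\quad(r\le R).\tag{B.2}$$

The increments of $\mu$ are
$$\mu(i+1)-\mu(i)=\frac BW\,\mathbb P\{\mathrm{Bin}(i,1/W)=1\}.$$
They are nonnegative, and they lie between $B/(3W)$ and $B/W$ when $|i-W|\le3\sqrt{WL}$. Both $N$ and $N_*$ lie in this range. Hence (B.2) gives
$$N\le N_*\ \Longrightarrow\ Y_R\le w\ \Longrightarrow\ N\le N_*+\frac{3W}B\Big(1+\frac{2w}R\Big)=N_*+O(\sqrt W).\tag{B.3}$$

We next check that the claim applies throughout the tests.

- By (B.2) and (E2), the counter never exceeds $2(R(\mu(N)-h)_++w+B)$. This is $O(L^7\sqrt W+W/L^5)=O(k/L^5)$, which is less than $Q-1$.
- No index lane is asked to pass pool $MR$, because candidate $M$ is always accepted.
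- During a test, $D$ lies within the non-filler pools and one candidate. Thus $|D|\le8k/L^2+W+3\sqrt{WL}<k$.

The algorithm therefore completes all $p$ stages, selecting the first accepted candidate $m_\ell$ in stage $\ell$. From then on it advances only the scan lane.

Let $\mathcal S$ be the union of the selected candidates. They belong to different stages, so $nP(\mathcal S)=pW$. By (E2) and (3.1),
$$\#\mathcal S=k-k/L+o(k/L).$$
The non-filler pools contain at most $8k/L^2$ sampled scenarios, so $|D|<k$ when the scan front enters the fillers. The first $J-1$ fillers contain at least $(2-o(1))k/L$ sampled scenarios. Hence the algorithm stops with the scan front in a filler.

Let $\mathcal A$ be the union of pools associated with the final configuration. The output violates every scenario in $\mathcal A\cup\mathcal S$. Any other discarded scenario lies in the current filler, so $k\le\#\mathcal A+\#\mathcal S+2L^2$. By (E4),
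$$nV(\hat x)-k\ \ge\ \sum_{\ell=1}^p(W-N_{\ell m_\ell})-5\sqrt{dk}-2L^2.\tag{B.4}$$

**Step 7: The gain from selection.** Call stage $\ell$ *successful* if $N_{\ell m}\le N_*$ for some $m$. Let $n_\ell$ be the number of sampled ordinary scenarios of that stage. The variable $\rho n_\ell$ has mean $W$ and variance at most $W$. Thus $|\rho n_\ell-W|\le L^{1/4}\sqrt W$ with probability at least $1-L^{-1/2}$.

Given such an $n_\ell$, the counts $N_{\ell1},\dots,N_{\ell M}$ are independent $\mathrm{Bin}(n_\ell,\rho)$ variables. Apply Lemma 2 with $y=(1-\kappa/2+o(1))\sqrt{2\log M}$. Each count is at most $N_*$ with probability
$$q_*\ge M^{-(1-\kappa/2)^2-o(1)}.$$
The stage is then unsuccessful with probability $(1-q_*)^M\le e^{-Mq_*}=o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(p)$ stages are unsuccessful. Intersect this event with (E1)–(E4).

Consider a successful stage. If $m_\ell<M$, the selected candidate has $Y_R\le w$. If $m_\ell=M$, all earlier candidates were rejected, so (B.3) shows that they have $N>N_*$, and hence $N_{\ell M}\le N_*$. In both cases
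$$W-N_{\ell m_\ell}\ge\Delta-O(\sqrt W).$$
In an unsuccessful stage, (E2) gives $W-N_{\ell m_\ell}\ge-3\sqrt{WL}$.

Since $\Delta$ is of order $\sqrt{WL}$, the sum in (B.4) is at least $(1-o(1))p\Delta$. Moreover,
$$p\Delta=(1-\kappa/2+o(1))\sqrt{2(d-2)\,k(1-\alpha)\log(k/d)}=(1-\kappa/2+o(1))\,n\Gamma_{d-2}.$$
The other two terms in (B.4) are $o(p\Delta)$. Therefore $V(\hat x)>\alpha+(1-\kappa)\Gamma_{d-2}$ with probability $1-o(1)$. ∎

### B.3 Proof of Proposition 2

Fix $b>0$, let $a\in\{d-2,d-1\}$, and put $t=bn\Gamma_a$ and $\varepsilon=\alpha+t/n$. Under (3.1) we have $d=o(t)$, $t=o(k)$ and $n\varepsilon(1-\varepsilon)=(1+o(1))k(1-\alpha)$. Bernstein's inequality gives
$$\Psi(\alpha+b\Gamma_a)\le\exp\Big\{-\frac{(t-d+1)^2}{2n\varepsilon(1-\varepsilon)+2t/3}\Big\}=(k/d)^{-(b^2-o(1))a}.\tag{B.5}$$
On the other hand,
$$\binom{k+d-1}{k}\le\Big(\frac{e(k+d-1)}{d-1}\Big)^{d-1}=(k/d)^{(1+o(1))(d-1)}.$$
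With $a=d-1$ and $b=1+\kappa$, the right side of (1.1) tends to zero. ∎
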